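\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}

\begin{document}
\title{Rate-Limited Pairwise Secret Key Agreement:\\
A Corrected Inner Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three users observe a finite memoryless source, each broadcasts one
rate-limited message, and every pair wants a key unknown to the third user.
Salimi and Papadimitratos stated an inner bound on the achievable key rates.
We show that their bound is false as printed, and that it becomes true when
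three inequalities are added, none of which can be deleted. We give a short,
self-contained proof of the corrected bound, with strong secrecy and
deterministic codes. The whole printed key region is recovered when the public
channels are large enough, or when the users may redistribute their total
public rate.
\end{abstract}

\section{Introduction}

Users with correlated observations can obtain a secret key by talking in
public. This was shown by Maurer \cite{Maurer} and by Ahlswede and Csisz\'ar
\cite{AC}. Csisz\'ar and Narayan \cite{CN} treated discussion of limited rate,
and Ye and Narayan \cite{YN} studied two private keys among three terminals.

In \emph{pairwise key sharing} \cite{SSSA}, all three pairs of users form keys
at once. Salimi and Papadimitratos \cite[Theorem~1]{SP} stated an inner bound
for this problem under public rate limits. Their argument uses six doubly
binned codebooks, eighteen auxiliary rates, joint typicality decoding, and two
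equivocation estimates adapted from earlier work. It bounds the leakage per
source symbol, although their definition asks for small total leakage (strong
secrecy).

We do not prove that theorem as printed, because it is false: Section~IV gives
a counterexample made of three fair bits. We keep its model, auxiliary
variables and fourteen inequalities, and prove it with three further
inequalities. Deleting any one of the three makes the statement false again.

The proof rests on one lemma. Each auxiliary sequence can be made a function
of its owner's observations in such a way that any collection $V$ of source
and auxiliary variables behaves like a source of entropy rate
$I(V;X_1,X_2,X_3)$. After that, each message is one hash and each key is one
hash. No double binning, covering lemma or Markov lemma is needed, and only
three parameters have to be eliminated.

The tools come from earlier work. We choose the sequences by the exponential
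race of Li and El Gamal \cite[Remark~1]{LE}. Our Lemma~\ref{lem:race} is a
pointwise form, for several variables at once, of their strong functional
representation lemma. It is also related to the pointwise bounds of Li
\cite{Li} and to the Ahlswede--K\"orner lemma (see \cite[Lemma~12]{Csirmaz}).
Li and Anantharam \cite{LA} used such races for Wyner--Ziv and Berger--Tung
coding, and Hentil\"a, Shkel and Koivunen \cite{HSK} used them for two-party
key generation. Binning \cite{SW} followed by privacy amplification
\cite{BBCM,MW} is standard, and Chou and Bloch \cite{CB} analyzed this order
of steps under rate limits. Our hashing estimate is a variant of Hayashi's
\cite{Hayashi}. Another route to strong secrecy is the method of Yassaee, Aref
and Gohari \cite{YAG}; see \cite{SBGSP} for related arguments for pairwise keys
over a multiple access channel. That method introduces extra bin indices and
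compares two protocols in total variation, and we need neither step.

Section~II fixes the model, Section~III states the corrected bound, and
Section~IV presents the counterexample. Section~V concludes. The appendices
contain the proofs, which invoke no coding theorem.

\section{Preliminaries}

We use the model of \cite{SP}. Throughout, $\{i,j,m\}=\{1,2,3\}$, logarithms
are binary, and bold letters are sequences of length $n$. The source
$X=(X_1,X_2,X_3)$ has a finite alphabet, $\bX$ consists of $n$ independent
copies of it, and user $i$ observes $\bX_i$.

User $i$ broadcasts a message $F_i$, computed from $\bX_i$ and possibly from
independent private randomness. Put $F=(F_1,F_2,F_3)$. For $i<j$, user $i$ then
forms a key $K_{i,j}$ and user $j$ forms a key $\hat K_{i,j}$. A user's keys are
functions of its observation and the other two messages.

\begin{defi}\label{def}
A triple $(R_{12},R_{13},R_{23})$ is \emph{achievable} with public rates
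$(R_1,R_2,R_3)$ if, for every $\varepsilon>0$ and all large $n$, some scheme
has $H(F_i)\le nR_i$ for all $i$ and, for all $i<j$,
\[
H(K_{i,j})\ge n(R_{ij}-\varepsilon),\qquad
\Pr\{K_{i,j}\ne\hat K_{i,j}\}<\varepsilon,\qquad
I(K_{i,j};F_i,F_j,\bX_m)<\varepsilon .
\]
\end{defi}

We write $R_{ji}=R_{ij}$. For fixed public rates, the achievable triples form
a closed set. Time sharing applies to key rates and public rates together.
Indeed, if schemes are run on disjoint segments of lengths
$\lfloor\lambda_k n\rfloor$, where $\sum_k\lambda_k=1$, then entropies and
leakages add, and error probabilities at most add.

\section{Main Result}

Take six auxiliary variables $S_{ij}$ with finite alphabets and joint law
\begin{equation}\label{law}
p(x_1,x_2,x_3)\prod_{i\ne j}p(s_{ij}|x_i).
\end{equation}
With $Z_m=(X_m,S_{im},S_{jm})$, the quantities in \cite{SP} are
\begin{gather*}
r_{ij}=\big[I(S_{ij};X_j|S_{jm},S_{mj})
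           -I(S_{ij};X_m,S_{im}|S_{jm},S_{mj})\big]^+,\\
I_{ij}=I(S_{ij};S_{ji}|Z_m),\qquad
I_j=I(S_{ij};S_{mj}|X_j),\qquad
a_{ij}=I(S_{ij};X_i|X_j,S_{mj}).
\end{gather*}
Put $c_{ij}=r_{ij}+r_{ji}-I_{ij}$. Define the slack of each key and of each
channel by
\[
\sigma_{ij}=c_{ij}-R_{ij},\qquad \rho_i=R_i-a_{ij}-a_{im}.
\]

\begin{theorem}\label{th:main}
Fix $(R_1,R_2,R_3)$. Consider the nonnegative triples $(R_{12},R_{13},R_{23})$
such that, for some law \eqref{law} and all $\{i,j,m\}=\{1,2,3\}$,
\begin{gather}
\sigma_{ij}\ge0,\qquad \sigma_{ij}+\sigma_{im}\ge I_i,\qquad
\sigma_{12}+\sigma_{13}+\sigma_{23}\ge I_1+I_2+I_3,\label{key}\\
\rho_i\ge0,\qquad \rho_i+\rho_j\ge I_m,\qquad
\rho_1+\rho_2+\rho_3\ge I_1+I_2+I_3,\label{chan}\\
\sigma_{ij}+\rho_m\ge I_i+I_j.\label{mixed}
\end{gather}
Every point of their closed convex hull is achievable by deterministic codes.
\end{theorem}
\begin{IEEEproof}
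See Appendix~A.
\end{IEEEproof}

The quantities above have simpler forms. Given $X_i$, the variable $S_{ij}$ is
independent of the other eight variables. So for any set $V$ of these eight,
\[
I(S_{ij};X|V)=I(S_{ij};X_i|V)=H(S_{ij}|V)-H(S_{ij}|X_i).
\]
For the same reason, another auxiliary can be dropped from $V$ if its owner's
source is in $V$. Expanding the definitions into entropies now gives
\begin{gather}
I(S_{ij};X|X_j,S_{mj})=a_{ij},\qquad I(S_{ij};X|X_j)=a_{ij}+I_j,\label{id:a}\\
r_{ij}=\big[H(S_{ij}|Z_m)-H(S_{ij}|X_j,S_{mj})\big]^+
      =\big[I(S_{ij};X|Z_m)-a_{ij}\big]^+,\label{id:r}\\
I(S_{ij};X|Z_m,S_{ji})=I(S_{ij};X|Z_m)-I_{ij}.\label{id:I}
\end{gather}

\begin{rem}
Line \eqref{key} is the region (9) of \cite{SP}, where the key rates are taken
positive. Line \eqref{chan} is the list of constraints (10)--(16) there, since
\eqref{id:a} gives $I(S_{ij},S_{mj};X_i,X_m|X_j)=a_{ij}+a_{mj}+I_j$. Thus
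\cite[Theorem~1]{SP} asserts achievability without \eqref{mixed}.
\end{rem}

The scheme explains \eqref{mixed}. User $j$ must learn two sequences,
$\bS_{ij}$ and $\bS_{mj}$. This takes public rates $a_{ij}$ and $a_{mj}$, plus
an extra $I_j$ to be split between the two senders. The share of sender $i$ is
charged both to its channel and to the key of users $i$ and $j$. One split must
therefore meet both budgets. In \cite[Appendix~A]{SP} the bin rates are
eliminated from the two budgets separately, and \eqref{mixed} is lost.

The whole printed key region survives in the following cases.

\begin{col}\label{cor}
Fix a law \eqref{law} and a nonnegative triple satisfying \eqref{key}.
\begin{enumerate}
\item[(a)] The triple is achievable if
$R_m\ge I(S_{mi};X_m|X_i)+I(S_{mj};X_m|X_j)$ for every $m$. This covers
unlimited public channels. It also covers all rates satisfying \eqref{chan}
when $I_1=I_2=I_3=0$.
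\item[(b)] If \eqref{chan} holds, the triple is achievable with some public
rates whose sum is at most $R_1+R_2+R_3$.
\end{enumerate}
\end{col}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\section{A Counterexample to the Printed Bound}

Let $W_1,W_2,W_3$ be independent fair bits, and let
\begin{equation}\label{source}
X_1=W_2\oplus W_3,\qquad X_2=(W_1,W_2),\qquad X_3=(W_1,W_3).
\end{equation}
The observations of users 1 and 3 are independent, so these two can form a key
only with help from user 2.

\begin{theorem}\label{th:counter}
For the source \eqref{source}, every achievable triple satisfies
$R_{13}\le R_2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

Choose $S_{21}=W_2$, $S_{31}=W_3$ and $S_{23}=W_1$, and let the other three
auxiliaries be constant. Then $r_{21}=r_{31}=r_{23}=1$ and $I_1=1$. The other
$r_{ij}$ and $I_j$ vanish, as do all $a_{ij}$ and $I_{ij}$. Hence
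$\sigma_{ij}=1-R_{ij}$ and $\rho_i=R_i$. Now take
\[
(R_1,R_2,R_3)=(1,\tfrac14,1),\qquad R_{12}=R_{13}=R_{23}=\tfrac13 .
\]
All inequalities in \eqref{key} and \eqref{chan} hold strictly, but the triple
is not achievable, since $R_{13}>R_2$. This disproves \cite[Theorem~1]{SP}.

The only inequality of Theorem~\ref{th:main} that fails at this point is
$\sigma_{13}+\rho_2\ge I_1+I_3$, which here reads exactly $R_{13}\le R_2$. By
relabeling the users, none of the three inequalities \eqref{mixed} can be
deleted.

\section{Conclusion}

For finite memoryless sources, the inner bound of \cite{SP} holds with strong
secrecy once three inequalities linking key rates to public rates are added,
and it fails without them. One sampling lemma reduces the coding argument to
hashing. We do not claim that the corrected region is the capacity region, and
we have not treated the Gaussian localization results of \cite{SP}.

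\section*{Appendix A}
\subsection*{Proof of Theorem~\ref{th:main}}

Fix a law \eqref{law}. A \emph{split} is a choice of six numbers $t_{ij}\ge0$
with $t_{ij}+t_{mj}=I_j$ for each $j$. We first show that, for every split,
\begin{equation}\label{claim}
\text{the key rates }[c_{ij}-t_{ij}-t_{ji}]^+
\text{ are achievable with public rates }b_{ij}+b_{im},
\quad\text{where }b_{ij}=a_{ij}+t_{ij}.
\end{equation}
Then we find a split that meets both budgets.

The splits form a product of three intervals. By time sharing and the
convexity of $[\,\cdot\,]^+$, it suffices to prove \eqref{claim} at a corner.
At a corner, each user $j$ has one sender $i$ with $t_{ij}=I_j$, whose sequence
it will decode first, and the other sender has $t_{mj}=0$. Put $Y_{ij}=X_j$ and
$Y_{mj}=(X_j,S_{ij})$. By \eqref{id:a}, every ordered pair $e$ of users then
satisfies
\begin{equation}\label{b}
b_e=I(S_e;X|Y_e).
\end{equation}

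\medskip\noindent\textbf{Code construction and encoding.}
Fix $\delta>0$. The random code $\C$ has the following parts, independent of
each other and of $\bX$:
\begin{itemize}
\item for each ordered pair $e$ and each $s\in\mathcal S_e^n$, an exponential
variable $T_e(s)$ of mean one;
\item for each $e$, a uniformly random map $g_e$ from $\mathcal S_e^n$ to a set
of size $\lfloor2^{n(1+\delta)b_e}\rfloor$;
\item for each $i<j$, a uniformly random map $G_{ij}$ from
$\mathcal S_{ij}^n\times\mathcal S_{ji}^n$ to a set of size
$L_{ij}=\lfloor2^{n\kappa_{ij}}\rfloor$, where
$\kappa_{ij}=[c_{ij}-t_{ij}-t_{ji}-\delta(1+b_{ij}+b_{ji})]^+$.
\end{itemize}
Let $p$ also denote the $n$-fold product of \eqref{law}, with its marginals and
conditionals. For $e\in\{ij,im\}$, user $i$ computes
\begin{equation}\label{race}
\bS_e=\operatorname*{arg\,min}_{s:\;p(s|\bX_i)>0}\ \frac{T_e(s)}{p(s|\bX_i)}
\end{equation}
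and broadcasts $g_e(\bS_e)$. The key of users $i<j$ is
$G_{ij}(\bS_{ij},\bS_{ji})$, which each of them evaluates using its estimate of
the other's sequence.

Given $\bX$, the ratios in \eqref{race} are independent exponential variables
whose rates $p(s|\bX_i)$ sum to one. So the minimizer has law $p(\cdot|\bX_i)$,
and the minimum is exponential with mean one. The six races are independent
given $\bX$. Hence, averaged over the code, the nine sequences have joint law
exactly $p$.

Write $q$ for probability mass functions \emph{conditional on the code}. For
the nine sequences, $q$ depends only on the variables $T_e(s)$. Call an event
\emph{rare} if its probability, over source and code, decays exponentially in
$n$. Write $\xi\doteq2^{-nh}$ if the event $|\frac1n\log\xi+h|>\eta$ is rare
for every $\eta>0$. For any set $V$ of the nine variables, $\log p(\bV)$ is a
sum of bounded i.i.d.\ terms, so Hoeffding's inequality gives
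$p(\bV)\doteq2^{-nH(V)}$.

\begin{lemma}\label{lem:race}
For any sets $V,V'$ of the nine variables,
$q(\bV|\bV')\doteq2^{-nI(V;X|V')}$.
\end{lemma}
\begin{IEEEproof}
By the chain rule we may take $V'$ empty. Fix $\eta>0$. Let $U$ be a finite
random variable, and let $\mu(u)\ge0$ be weights determined by the code, with
$\E\sum_u\mu(u)\le1$. Then $\E[\mu(U)/q(U)]\le1$, so Markov's inequality gives
\begin{equation}\label{markov}
\mu(U)\le2^{n\eta}q(U)\quad\text{outside a rare event.}
\end{equation}

For the upper bound, take $U=\bX$ and $\mu(x)=\sum_vq(v)p(x|v)$. Since
$q(\bX)=p(\bX)$, we get $q(\bV)p(\bX|\bV)\le2^{n\eta}p(\bX)$ outside a rare
event. This suffices, because $p(\bX)/p(\bX|\bV)\doteq2^{-nI(V;X)}$.

For the lower bound, put $\tau_e=2^{-n(H(S_e|X)-\eta)}$. The number
$T_e(\bS_e)$ is $p(\bS_e|\bX)$ times an exponential variable of mean one, so
the event $T_e(\bS_e)>\tau_e$ is rare. Take $U=\bV$ and
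\[
\mu(v)=p(v)\prod_{e:\,S_e\in V}\frac{\mathbf 1\{T_e(s_e)\le\tau_e\}}{\tau_e},
\]
where $s_e$ is the corresponding component of $v$. For fixed $v$, the factors
in the product are independent and have mean at most one, so
$\E\mu(v)\le p(v)$. Also $\sum_{S_e\in V}H(S_e|X)=H(V|X)$ by \eqref{law}. There
are at most six factors, so outside a rare event \eqref{markov} gives
\[
q(\bV)\ge2^{-n\eta}\,p(\bV)\prod_{e:\,S_e\in V}\tau_e^{-1}
\ge2^{-n(H(V)-H(V|X)+8\eta)} .
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{IEEEproof}

\medskip\noindent\textbf{Decoding.}
Let $e=ij$, and suppose that user $j$ knows $\bY_e$. If $b_e=0$, then
\eqref{b} and \eqref{law} show that the laws $p(\cdot|\bY_e)$ and
$p(\cdot|\bX_i)$ of $\bS_e$ agree almost surely. User $j$ then evaluates
\eqref{race} itself.

If $b_e>0$, user $j$ lists all $s$ with $q(s|\bY_e)\ge2^{-n(1+\delta/2)b_e}$
and picks one whose $g_e$-value is the one broadcast. By Lemma~\ref{lem:race}
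and \eqref{b}, the list contains $\bS_e$ outside a rare event. It has at most
$2^{n(1+\delta/2)b_e}$ entries, and $g_e$ is independent of the list and
$\bS_e$. So a wrong entry matches with probability at most
$2\cdot2^{-n\delta b_e/2}$.

Each user decodes its two sequences in order, using the first estimate in the
second step. When a rule gives no answer, it outputs a fixed sequence. By the
union bound, decoding errors are rare.

\medskip\noindent\textbf{Security analysis.}
Fix $i<j$ and drop the subscripts of $\kappa$, $L$ and $G$. We show that
\begin{equation}\label{secure}
\log L-H(K_{i,j}|\bX_m,F,\C)\longrightarrow0 .
\end{equation}
This is trivial if $\kappa=0$, so let $\kappa>0$. Then $c_{ij}>0$, and the set
$J=\{e\in\{ij,ji\}:r_e>0\}$ is not empty. Put
\[
A=(S_{ij},S_{ji}),\qquad
B=\big(Z_m,(S_e)_{e\in\{ij,ji\}\setminus J}\big),\qquad
D=\big(g_e(\bS_e)\big)_{e\in J}.
\]
Given the code, $(\bB,D)$ determines $(\bX_m,F)$, because $\bS_{mi}$ and
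$\bS_{mj}$ are functions of $\bX_m$. Moreover,
\[
I(A;X|B)=c_{ij}+\sum_{e\in J}a_e .
\]
Indeed, if $J=\{ij\}$, the left side is
$I(S_{ij};X|Z_m,S_{ji})=r_{ij}+a_{ij}-I_{ij}$ by \eqref{id:r} and
\eqref{id:I}. The case $J=\{ji\}$ is symmetric. If $J=\{ij,ji\}$, the chain
rule adds $I(S_{ji};X|Z_m)=r_{ji}+a_{ji}$. With
$\beta=(1+\delta)\sum_{e\in J}b_e$, it follows that
\begin{equation}\label{room}
I(A;X|B)\ge\kappa+\beta+\delta .
\end{equation}

The variable $D$ has at most $2^{n\beta}$ values, so the event
$q(D|\bB)<2^{-n(\beta+\delta/3)}$ has probability at most $2^{-n\delta/3}$.
Given the code, $D$ is a function of $\bA$, and hence
\[
\pi:=q(\bA|\bB,D)=q(\bA|\bB)/q(D|\bB).
\]
Lemma~\ref{lem:race} and \eqref{room} now give $L\pi\le2^{-n\delta/3}$ outside
a rare event.

Let $K=G(\bA)$. Average over $G$, keeping the source and the rest of the code
fixed. Then
$q(K|\bB,D)=\sum_a q(a|\bB,D)\,\mathbf 1\{G(a)=G(\bA)\}$ has mean at most
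$\pi+1/L$. By Jensen's inequality,
\[
\log L-H(K|\bB,D,\C)=\E\log\big(L\,q(K|\bB,D)\big)\le\E\log(1+L\pi).
\]
The right side tends to zero, since $\log(1+L\pi)$ is exponentially small
outside a rare event and is always at most $\log(1+L)=O(n)$. The event
$K\ne K_{i,j}$ is also rare, so Fano's inequality gives $H(K|K_{i,j})\to0$.
This proves \eqref{secure}, because
\[
H(K_{i,j}|\bX_m,F,\C)\ge H(K|\bB,D,\C)-H(K|K_{i,j}).
\]

\medskip\noindent\textbf{Fixing the code.}
For a fixed code, consider the following sum of nonnegative terms:
\[
\sum_{i<j}\Big(\Pr\{K_{i,j}\ne\hat K_{i,j}\}
+\big(\log L_{ij}-H(K_{i,j})\big)+I(K_{i,j};\bX_m,F)\Big).
\]
Its mean over the code tends to zero, so it tends to zero along some sequence
of deterministic codes. Given $N$ observations, apply such a code to the first
$n=\lfloor N/(1+\delta)\rfloor$. Then $H(F_i)\le N(b_{ij}+b_{im})$, and the key
rates tend to $\kappa_{ij}/(1+\delta)$. Letting $\delta\to0$ proves
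\eqref{claim}.

\medskip\noindent\textbf{Choosing the split.}
It remains to show that \eqref{key}--\eqref{mixed} yield a split with
\begin{equation}\label{budget}
t_{ij}+t_{ji}\le\sigma_{ij},\qquad t_{mi}+t_{mj}\le\rho_m .
\end{equation}
Let $(i,j,m)$ run over the cyclic shifts of $(1,2,3)$. Write $t_{mj}=u_j$,
$t_{ij}=I_j-u_j$ and $u_0=0$. The requirements become
\[
u_j-u_0\le I_j,\qquad u_0-u_j\le0,\qquad
u_j-u_i\le\rho_m-I_i,\qquad u_i-u_j\le\sigma_{ij}-I_j .
\]
For each requirement $u_l-u_k\le w$, draw an arc $k\to l$ of length $w$ on the
vertices $0,1,2,3$. If no cycle has negative length, the shortest-path
distances from vertex $0$ satisfy all the requirements, by the triangle
inequality. (This is the usual test for difference constraints.) The simple
cycles and their lengths are:
\[
\begin{array}{c|c|c}
\text{cycle}&\text{length}&\text{length of the reversed cycle}\\ \hline
(0,j)&I_j&\text{same}\\
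(i,j)&\sigma_{ij}+\rho_m-I_i-I_j&\text{same}\\
(0,i,j)&\rho_m&\sigma_{ij}\\
(0,i,j,m)&\rho_m+\rho_i-I_j&\sigma_{ij}+\sigma_{jm}-I_j\\
(1,2,3)&\rho_1+\rho_2+\rho_3-I_1-I_2-I_3&
\sigma_{12}+\sigma_{13}+\sigma_{23}-I_1-I_2-I_3
\end{array}
\]
These lengths are all nonnegative exactly when \eqref{key}--\eqref{mixed} hold.
So a split satisfying \eqref{budget} exists, and \eqref{claim} shows that the
triple is achievable. Time sharing and closedness extend this to the closed
convex hull. \hfill$\blacksquare$

\section*{Appendix B}
\subsection*{Proof of Corollary~\ref{cor}}

By \eqref{id:a}, the hypothesis of (a) says that $\rho_m\ge I_i+I_j$ for every
$m$. Together with $\sigma_{ij}\ge0$, this implies \eqref{chan} and
\eqref{mixed}, so Theorem~\ref{th:main} applies.

For (b), repeat the choice of the split with each $\rho_m$ replaced by
$I_i+I_j$. This gives a split with $t_{ij}+t_{ji}\le\sigma_{ij}$. By
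\eqref{claim}, the triple is achievable with total public rate
$\sum_ea_e+I_1+I_2+I_3$. By the last inequality of \eqref{chan}, this is at
most $R_1+R_2+R_3$. \hfill$\blacksquare$

\section*{Appendix C}
\subsection*{Proof of Theorem~\ref{th:counter}}

Take a scheme as in Definition~\ref{def}, and write $K=K_{1,3}$. Secrecy from
user 2 gives
\[
H(K)\le\varepsilon+H(K|\bX_2,F_1,F_3)\le\varepsilon+H(F_2|\bX_2)+H(K|F).
\]
Given $F$, the key $K$ is a function of $\bX_1$, so it has at most $2^n$
values, and $\hat K_{1,3}$ is a function of $\bX_3$. Fano's inequality, applied
for each value of $F$, gives
\[
H(K|F)\le I(\bX_1;\bX_3|F)+1+n\varepsilon .
\]
Put $U_i=(\bX_i,F_i)$. By \eqref{source}, $U_1$ and $U_3$ are independent.
Also, $F_2$ is independent of $(U_1,U_3)$ given $\bX_2$. Hence
\[
I(\bX_1;\bX_3|F)\le I(U_1;U_3,F_2)=I(U_1;F_2|U_3)\le I(\bX_2;F_2).
\]
Combining the three displays,
\[
n(R_{13}-\varepsilon)\le H(K)\le H(F_2)+1+(n+1)\varepsilon
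\le nR_2+1+(n+1)\varepsilon .
\]
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$.
\hfill$\blacksquare$

\end{document}
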